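\documentclass[11pt]{report}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\MDA}{\mathrm{MDA}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\textsc{Tail Properties of Scale Mixtures:\\ The Inverse Problem in the\\ Gumbel and Weibull Domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R$ and $S$ be independent and strictly positive, and suppose that $S$ has finite moments of all positive orders. If $S$ is $\mathrm{Beta}(1,d-1)$, the survival function of $RS$ is an Archimedean generator, and it is known that the extreme value behavior of $R$ can be recovered from that of $RS$. We find all $S$ for which this is possible in the Gumbel domain of attraction. Put $m(\tau)=\liminf_{s\to\infty}|\E[S^{s+i\tau s}]|/\E[S^s]$. Gumbel attraction of $RS$ implies that of $R$, for every $R$, if and only if $m(\tau)>0$ for all real $\tau$. We also show that some product $RS$ lies in a Weibull domain if and only if $m$ is bounded below by a negative power of $1+|\tau|$. This identifies the $S$ for which Weibull attraction of $RS$ fails to imply regular variation of the tail of $R$ at its endpoint. An explicit family shows that arbitrarily small relative perturbations of the Beta density can destroy either converse.
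\end{abstract}

\tableofcontents

\chapter{Introduction and preliminaries}

A common way to build a multivariate model is to draw an overall size and then divide it at random among the components. The size may be the total loss of a portfolio, and the components the losses on single contracts. Often only a component is observed, and one would like to know what its extremes reveal about the extremes of the total. The answer is not obvious, because multiplication by a random share is a smoothing operation and may erase irregularities of the tail.

Archimedean copulas are a basic instance. By McNeil and Ne\v{s}lehov\'a \cite{MN}, they are the survival copulas of vectors $R\boldsymbol S$, where $R>0$ is independent of $\boldsymbol S$ and $\boldsymbol S$ is uniform on the unit simplex in $\R^d$. The generator is the Williamson $d$-transform of the radial part,
$$
\psi(x)=\P[RS>x],\qquad S\sim\mathrm{Beta}(1,d-1).
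$$
The main contribution of Larsson \cite[Chapter 4]{L} is to transfer tail properties between $R$ and $\psi$, in both directions. It covers all three maximum domains of attraction, with smoothness assumptions in the Gumbel and Weibull cases. Larsson and Ne\v{s}lehov\'a \cite{LN} removed these assumptions, and Hashorva and Pakes \cite{HP} treated every Beta distribution. Hashorva, Pakes and Tang \cite{HPT} passed from $R$ to $RS$ for more general $S$. Hashorva \cite[Theorems 2.3 and 4.2]{H} obtained converses for factors with a power-type tail and applied them to Dirichlet vectors. In all these Gumbel and Weibull results the tail of $S$ is regularly varying at its right endpoint, and we claim no novelty for that case.

Which property of $S$ makes it possible to go back from $RS$ to $R$? In the Fr\'echet domain this was settled by Jacobsen, Mikosch, Rosi\'nski and Samorodnitsky \cite{JMRS}: the Mellin transform of $S$ must not vanish on a certain vertical line. To our knowledge, no necessary and sufficient condition has been available in the other two domains. We give such conditions here, in terms of the following function.

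\begin{definition}
A \emph{multiplier} is a random variable $S>0$ with $\E[S^s]<\infty$ for all $s>0$. Its \emph{Mellin transform} is $M(z):=\E[S^z]$, $\Re z>0$. We set
$$
M_s(z):=\frac{M(sz)}{M(s)},\qquad m(\tau):=\liminf_{s\to\infty}|M_s(1+i\tau)|,\qquad s>0,\ \tau\in\R .
$$
\end{definition}

The moment condition is no restriction for our problem. A positive variable in the Gumbel or a Weibull domain has finite moments of all positive orders, and $RS$ can have this property only if $S$ has it.

Our main result, Theorem \ref{thm:main}, says that a multiplier admits the Gumbel converse for every $R$ if and only if $m$ is everywhere positive. Neither boundedness nor any regularity of $S$ is assumed. Theorem \ref{thm:weibull} says that a multiplier is a factor of some variable in a Weibull domain if and only if $m$ has a polynomial lower bound, and it determines when the Weibull converse fails. Together with \cite{JMRS}, these results identify all multipliers that can take the place of the Beta variable in the three equivalences of \cite{L,LN}. The behavior at the origin, which is also studied in \cite{L}, is not considered here.

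Chapter \ref{ch:evt} collects the results we quote. Chapter \ref{ch:mellin} explains what positivity of $m$ means for $S$ and for the zeros of $M$. The two theorems are proved in Chapter \ref{ch:tail}, and Chapter \ref{ch:ex} contains examples.

We end with some conventions. The letters $R$ and $\tilde R$ denote strictly positive random variables independent of $S$. Two variables are \emph{tail equivalent} if they have the same right endpoint and the ratio of their survival functions tends to one there. Multiplying $S$ by a constant affects neither $m$ nor any domain of attraction, so \emph{a bounded multiplier is always scaled to have right endpoint one}. Then $R$ and $RS$ have the same right endpoint. We mostly work on a logarithmic scale. With $G$ the law of $T:=-\log S$, we write
\begin{equation}\label{eq:fg}
f(y):=\P[R>e^y],\qquad g(y):=\P[RS>e^y]=\int f(y+t)\,G(dt),
\end{equation}
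and we define $\tilde f$ and $\tilde g$ from $\tilde R$ in the same way. The letter $C$ denotes a positive constant whose value may change.

\chapter{Regular variation and extreme value theory}\label{ch:evt}

\section{Regular variation and Tauberian theorems}

As usual, $\RV_\rho$ is the class of functions that are regularly varying at infinity with index $\rho$; see Bingham et al.\ \cite{BGT}. For $\gamma\ge0$, let $\cE_\gamma$ be the class of positive variables $V$ with finite right endpoint $v^*$ such that $s\mapsto\P[V>v^*(1-1/s)]$ is in $\RV_{-\gamma}$.

\begin{theorem}[Karamata's Tauberian theorem]\label{thm:kar}
Let $V>0$ have right endpoint one and let $\gamma\ge0$. Then $V\in\cE_\gamma$ if and only if $s\mapsto\E[V^s]$ is in $\RV_{-\gamma}$. In this case, as $s\to\infty$,
$$
\E[V^s]\sim\Gamma(\gamma+1)\P[V>1-1/s]\qquad\text{and}\qquad \frac{\E[V^{sz}]}{\E[V^s]}\to z^{-\gamma},\quad \Re z>0 .
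$$
\end{theorem}

\begin{proof}
Apply \cite[Theorem 1.7.1$'$]{BGT} to the distribution function of $-\log V$. The last limit extends from real to complex $z$ by Vitali's theorem, since $|\E[V^{sz}]|\le\E[V^{s\Re z}]$.
\end{proof}

\begin{theorem}[Wiener's theorem]\label{thm:wiener}
Let $\mu$ be a probability measure on $\R$ whose characteristic function has no real zero. If $h$ is bounded and measurable and $\int h(u+t)\mu(dt)=0$ for almost all $u$, then $h=0$ almost everywhere.
\end{theorem}

\begin{proof}
Convolving $\mu$ with a Gaussian density gives an integrable function with a zero-free Fourier transform. Its translates span a dense subspace of $L^1(\R)$ (Rudin \cite[Chapter 9]{Ru}), and $h$ annihilates all of them.
\end{proof}

\section{Extreme value theory}

We write $\MDA(\Phi_\alpha)$, $\MDA(\Lambda)$ and $\MDA(\Psi_\alpha)$, $\alpha>0$, for the Fr\'echet, Gumbel and Weibull maximum domains of attraction. The following facts are in Resnick \cite[Chapter 1]{Re}. A positive variable with survival function $\bar F$ and right endpoint $x^*$ is in $\MDA(\Phi_\alpha)$ if and only if $\bar F\in\RV_{-\alpha}$, and in $\MDA(\Psi_\alpha)$ if and only if it is in $\cE_\alpha$. It is in $\MDA(\Lambda)$ if and only if there is a positive \emph{auxiliary function} $a$ with
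$$
\bar F(x+ua(x))/\bar F(x)\to e^{-u},\qquad x\uparrow x^*,\quad u\in\R .
$$
Then $a(x)/x\to0$, and $a$ is unique up to asymptotic equivalence. All three domains are closed under tail equivalence.

\begin{theorem}\label{thm:JMRS}
Let $S$ be a bounded multiplier and $\alpha>0$. If $R\in\MDA(\Phi_\alpha)$, then $RS\in\MDA(\Phi_\alpha)$. The converse holds for every $R$ if and only if $M(\alpha+i\theta)\ne0$ for all $\theta\in\R$.
\end{theorem}

\begin{proof}
The first part is due to Breiman \cite{Br}. For the second, see \cite[Theorem 2.3, Remark 2.4 and Section 4]{JMRS}.
\end{proof}

We now move the Gumbel condition to the logarithmic scale. Let $y^*$ be the right endpoint of the survival function $f$. A positive function $s$ is called a \emph{rate} of $f$ if
\begin{equation}\label{eq:rate}
s(y)\to\infty\qquad\text{and}\qquad \frac{f(y+u/s(y))}{f(y)}\to e^{-u},\quad u\in\R,
\end{equation}
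as $y\uparrow y^*$. By monotonicity, the convergence is locally uniform in $u$. We often write $s$ for $s(y)$.

\begin{lemma}\label{lem:rate}
\begin{itemize}
\item[(i)] $R\in\MDA(\Lambda)$ if and only if $f$ has a rate. Rates and auxiliary functions correspond through $s(\log x)=x/a(x)$.
\item[(ii)] If $f$ has a rate, then $f\sim e^{-H}$ for a survival function $e^{-H}$ with right endpoint $y^*$ and the following properties. Near $y^*$, $H$ is continuously differentiable, $H'$ is a rate of $f$, and $H'(y+u/H'(y))/H'(y)\to1$ locally uniformly in $u$.
\item[(iii)] If $s$ is a rate of $f$ and $k>0$, then $f(y+u/s(y))\le C(1+u)^{-k}f(y)$ for all $u\ge0$ and all $y$ close to $y^*$.
\end{itemize}
\end{lemma}

\begin{proof}
If $1/s=a(x)/x\to0$, then $xe^{u/s}=x+ua(x)(1+o(1))$. Together with local uniformity this gives (i).

By \eqref{eq:rate}, $\log R$ is itself in $\MDA(\Lambda)$. Part (ii) is then the von Mises representation, see \cite[Proposition 1.4 and Lemma 1.3]{Re}, in which $b:=1/H'$ is absolutely continuous and $b'\to0$.

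For $y$ close to $y^*$ we thus have $b(y+wb(y))\le(1+w/k)b(y)$ whenever $w\ge0$ and $y+wb(y)<y^*$. Integration gives $H(y+ub(y))-H(y)\ge k\log(1+u/k)$. Since $f\sim e^{-H}$ and $1/s\sim b$, part (iii) follows.
\end{proof}

\chapter{The Mellin transform of a multiplier}\label{ch:mellin}

In the Fr\'echet domain, the tail of $R$ is close to one fixed power, and a single vertical line matters. In the Gumbel domain the local exponent $s(y)$ tends to infinity, so we need to understand the whole family $M_s$ for large $s$. We first show that positivity of $m$ makes this family relatively compact, and then relate $m$ to the zeros of $M$.

\section{Dominated multipliers}

\begin{definition}
A multiplier is \emph{dominated} if it is bounded and, for some $C,p>0$,
\begin{equation}\label{eq:dom}
M(s)\le C\lambda^pM(\lambda s),\qquad s>0,\ \lambda\ge1 .
\end{equation}
\end{definition}

Since $M$ is non-increasing for a bounded multiplier, \eqref{eq:dom} holds as soon as $M(s)/M(\lambda s)$ is bounded for one $\lambda>1$. By de Haan and Stadtm\"uller \cite{dHS}, it is equivalent to $\P[S>1-2u]=O(\P[S>1-u])$ as $u\downarrow0$, although we do not need this.

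The next proof uses the harmonicity of $\log|M|$ in a zero-free region to control the cumulant function. This device is familiar from the study of zeros of generating functions; see Michelen and Sahasrabudhe \cite{MS}.

\begin{lemma}\label{lem:dom}
If $m(\tau)>0$ for all $\tau\in\R$, then $S$ is dominated.
\end{lemma}

\begin{proof}
The closed sets
$$
E_n:=\{\tau: |M_s(1+i\tau)|\ge1/n\text{ for all }s\ge n\},\qquad n\ge1,
$$
cover $\R$. By Baire's theorem, some $E_n$ has an interior point $\tau_0$. Choose $\delta\in(0,1/2]$ such that $\Im z/\Re z\in E_n$ whenever $|z-1-i\tau_0|\le\delta$.

Put $K(s):=\log M(s)$, a smooth convex function, and let $s\ge2n$. On the closed disc with center $s(1+i\tau_0)$ and radius $\delta s$ we have
$$
K(\Re z)-\log n\le\log|M(z)|\le K(\Re z).
$$
In particular $\log|M|$ is harmonic there, and the mean value property yields
$$
\frac1{2\pi}\int_0^{2\pi}\{K(s+\delta s\cos\theta)-K(s)\}\,d\theta\le\log n .
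$$
By convexity, $\Delta(v):=K(s+v)+K(s-v)-2K(s)$ is non-negative and non-decreasing in $|v|$. The left side above is the average of $\frac12\Delta(\delta s\cos\theta)$, and $|\cos\theta|\ge\frac12$ on two thirds of the circle. Hence $\Delta(\delta s/2)\le3\log n$. On the other hand,
$$
\Delta(\delta s/2)=\int_0^{\delta s/2}\{K'(s+v)-K'(s-v)\}\,dv\ge\frac{\delta s}4\{K'(s+\delta s/4)-K'(s-\delta s/4)\}.
$$
With $q:=(4+\delta)/(4-\delta)>1$, it follows that $K'(qs)-K'(s)\le C/s$ for $s\ge2n$. Summing along $s,qs,q^2s,\dots$ we obtain $K'(\infty)-K'(s)\le C/s$.

Now $K'(\infty)=\lim_{s\to\infty}K(s)/s$ is the logarithm of the right endpoint of $S$. So $S$ is bounded, and after scaling $K'(\infty)=0$ and $-sK'(s)\le C$ for $s\ge2n$. For $s\le2n$ we have $-sK'(s)=\E[sTe^{-sT}]/M(s)\le1/M(2n)$. Thus $-K'(s)\le p/s$ for some $p$ and all $s>0$, and integration gives \eqref{eq:dom}.
\end{proof}

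\section{Limit functions and zeros}

For a dominated multiplier, define the measure $\nu_s$ on $[0,\infty)$ by $\nu_s[0,t]:=\P[T\le t/s]/M(s)$. Then $M_s(z)=\int e^{-zt}\nu_s(dt)$, and \eqref{eq:fg} becomes
\begin{equation}\label{eq:conv}
g(y+u/s)=M(s)\int f\big(y+(u+t)/s\big)\,\nu_s(dt).
\end{equation}

\begin{lemma}\label{lem:comp}
Let $S$ be dominated, with $p$ as in \eqref{eq:dom}.
\begin{itemize}
\item[(i)] There are $A,C>0$ such that, for all $s>0$ and $B\ge1$,
$$
\nu_s[0,A]\ge\frac12,\qquad \nu_s[0,B]\le CB^p,\qquad \int_{(B,\infty)}t^{-p-1}\nu_s(dt)\le \frac CB .
$$
\item[(ii)] The functions $M_s$, $s>0$, are equicontinuous on compact subsets of $\{\Re z>0\}$, and $1/M_s(\lambda)\le C\max(1,\lambda^p)$ for $\lambda>0$.
\item[(iii)] Every sequence $s_n\to\infty$ has a subsequence along which $\nu_{s_n}$ converges vaguely to a measure $\nu$, and $M_{s_n}(z)\to\varphi(z):=\int e^{-zt}\nu(dt)$ locally uniformly. Such a \emph{limit function} satisfies $\varphi(1)=1$ and
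\begin{equation}\label{eq:lower}
|\varphi(\lambda(1+i\tau))|\ge m(\tau)\varphi(\lambda),\qquad \frac1{\varphi(\lambda)}\le C\max(1,\lambda^p),\qquad\lambda>0,\ \tau\in\R .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Markov's inequality and \eqref{eq:dom} give $\nu_s[0,B]\le eM(s/B)/M(s)\le CB^p$, and the third bound in (i) follows by partial integration. Moreover,
$$
\int_{(A,\infty)}e^{-t}\nu_s(dt)\le e^{-A/2}M_s(1/2)\le Ce^{-A/2}\le\tfrac12
$$
for large $A$. As $\int e^{-t}\nu_s(dt)=1$, this proves the first bound.

Since $|M_s(z)|\le M_s(\Re z)\le C\max(1,(\Re z)^{-p})$, the analytic functions $M_s$ are locally bounded, and hence locally equicontinuous. The bound in (ii) is a restatement of \eqref{eq:dom} and of the monotonicity of $M$.

The convergence in (iii) follows from Helly's theorem and (i). For \eqref{eq:lower}, use (ii) and the identity $M_s(\lambda z)=M_{s\lambda}(z)M_s(\lambda)$.
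\end{proof}

\begin{proposition}\label{prop:zeros}
A multiplier has $m(\tau)>0$ for all $\tau$ if and only if it is dominated and $M$ has only finitely many zeros in each sector $|\arg z|\le\theta$, $\theta<\pi/2$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:dom} we may assume that $S$ is dominated. Suppose a sector contains distinct zeros $s_n(1+i\tau_n)$, $n\ge1$. They cannot accumulate in the open half-plane, nor at the origin, where $M$ tends to one. So $s_n\to\infty$, and along a subsequence $\tau_n\to\tau$ and $M_{s_n}\to\varphi$. Then $\varphi(1+i\tau)=0$, and $m(\tau)=0$ by \eqref{eq:lower}.

Conversely, if $m(\tau)=0$, then some limit function $\varphi=\lim M_{s_n}$ vanishes at $1+i\tau$. As $\varphi(1)=1$, Hurwitz's theorem gives zeros $z_n\to1+i\tau$ of $M_{s_n}$. The points $s_nz_n$ are zeros of $M$ that tend to infinity within a sector.
\end{proof}

\chapter{Tail properties of scale mixtures}\label{ch:tail}

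\section{The Gumbel domain of attraction}

The main result is assembled from several steps. The first is the passage from $R$ to $RS$. It is a routine variant of \cite[Theorem 3.1]{HPT} and serves only as a tool.

\begin{lemma}\label{lem:abel}
Let $S$ be dominated and let $s$ be a rate of $f$. Then, for each $u\in\R$,
\begin{equation}\label{eq:abel}
\int\Big|\frac{f(y+(u+t)/s)}{f(y)}-e^{-u-t}\Big|\,\nu_s(dt)\to0,\qquad y\uparrow y^* .
\end{equation}
Consequently $g(y)\sim M(s(y))f(y)$, and $s$ is a rate of $g$.
\end{lemma}

\begin{proof}
Let $B>2|u|+1$. On $[0,B]$ the integrand tends to zero uniformly, and $\nu_s[0,B]$ is bounded. On $(B,\infty)$ it is at most $Ct^{-p-1}$ by Lemma \ref{lem:rate}(iii), so this part contributes at most $C/B$ by Lemma \ref{lem:comp}(i). This proves \eqref{eq:abel}. Now \eqref{eq:conv} gives $g(y+u/s)\sim M(s)f(y)e^{-u}$.
\end{proof}

For the converse we rescale, pass to a limit and apply Wiener's theorem. This is the scheme of Beurling's Tauberian theorem \cite[Section IV.11]{K} and of \cite[Theorem 2.3]{JMRS}. The difference is that our kernel $\nu_s$ changes with the level and need not converge.

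\begin{proposition}\label{prop:taub}
Suppose $m(\tau)>0$ for all $\tau$. If $s$ is a rate of $g$, then $s$ is a rate of $f$, and $g(y)\sim M(s(y))f(y)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:dom}, $S$ is dominated. Put
$$
f_y(u):=\frac{M(s)f(y+u/s)}{g(y)},\qquad g_y(u):=\frac{g(y+u/s)}{g(y)},\qquad s=s(y).
$$
By \eqref{eq:conv}, $g_y(u)=\int f_y(u+t)\nu_s(dt)$. Since $f_y$ is non-increasing and $\nu_s[0,A]\ge\frac12$,
\begin{equation}\label{eq:apriori}
f_y(u)\le2g_y(u-A),\qquad u\in\R .
\end{equation}
Take any sequence $y_n\uparrow y^*$ and write $s_n=s(y_n)$. By \eqref{eq:apriori}, Helly's theorem and Lemma \ref{lem:comp}, we may pass to a subsequence along which $\nu_{s_n}\to\nu$, $M_{s_n}\to\varphi$, and $f_{y_n}\to f_\infty$ at the continuity points of a non-increasing function $f_\infty$. It satisfies $f_\infty(u)\le2e^{A-u}$.

For all but countably many $u$, the function $t\mapsto f_\infty(u+t)$ is continuous $\nu$-almost everywhere. Fix such a $u$. At a continuity point $t$, monotonicity gives $f_{y_n}(u+t_n)\to f_\infty(u+t)$ whenever $t_n\to t$. The functions $f_{y_n}(u+\cdot)$ are also bounded on $[0,\infty)$, uniformly for large $n$. Hence
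$$
\int_{[0,B]}f_{y_n}(u+t)\,\nu_{s_n}(dt)\to\int_{[0,B]}f_\infty(u+t)\,\nu(dt)
$$
if $B$ is not an atom of $\nu$. For large $B$, the integral over $(B,\infty)$ is at most $C/B$, uniformly for large $n$. This follows from \eqref{eq:apriori}, Lemma \ref{lem:rate}(iii) applied to $g$, and Lemma \ref{lem:comp}(i). We conclude that
$$
\int f_\infty(u+t)\,\nu(dt)=e^{-u}\qquad\text{for almost all }u .
$$
In other words, the bounded function $h(u):=e^uf_\infty(u)-1$ satisfies $\int h(u+t)\mu(dt)=0$ almost everywhere, where $\mu(dt):=e^{-t}\nu(dt)$ is a probability measure. The characteristic function of $\mu$ is $\tau\mapsto\varphi(1-i\tau)$, which has no zero by \eqref{eq:lower}. By Theorem \ref{thm:wiener}, $f_\infty(u)=e^{-u}$ almost everywhere, and then everywhere by monotonicity.

The sequence $(y_n)$ was arbitrary, so $f_y(u)\to e^{-u}$ for every $u$. Taking $u=0$ gives $g\sim M(s)f$, and the ratio $f_y(u)/f_y(0)$ shows that $s$ is a rate of $f$.
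\end{proof}

We turn to necessity. The idea is to put an oscillation into the tail of $R$ at those levels where $S$ averages it out. Cosine perturbations of a fixed power tail appear in \cite[Theorem 2.1]{JMRS}. Here the frequency has to follow the rate, and the amplitude has to be switched on and off. For an arbitrary multiplier and $\sigma>0$, let
$$
P_\sigma(dt):=e^{-\sigma t}G(dt)/M(\sigma).
$$
This is a probability measure on $\R$, and $\int e^{-i\tau\sigma t}P_\sigma(dt)=M_\sigma(1+i\tau)$.

\begin{lemma}\label{lem:pert}
Let $S$ be a multiplier and $\tau\ne0$. Let $f=e^{-H}$, where $H$ is continuously differentiable on $(y_0,y^*)$ and $s=H'>0$ is a rate of $f$. Let $\chi:\R\to[0,1]$ vanish outside $(y_0,y^*)$ and be locally Lipschitz on $(-\infty,y^*)$, with $|\chi'|\le s$ almost everywhere on $(y_0,y^*)$. Suppose that, as $y\uparrow y^*$,
\begin{itemize}
\item[(a)] $\int|e^{st}f(y+t)/f(y)-1|\,P_s(dt)\to0$;
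\item[(b)] $\int|\chi(y+t)-\chi(y)|\,P_s(dt)\to0$;
\item[(c)] $\chi(y)M_s(1+i\tau)\to0$.
\end{itemize}
Suppose also that
\begin{itemize}
\item[(d)] there are $y_n\uparrow y^*$ with $\chi(y_n+u/s(y_n))\to1$ for every $u\in\R$.
\end{itemize}
Let $0<\varepsilon<1/(2+|\tau|)$, and put $\tilde f:=f\cdot(1+\varepsilon\chi\cos\tau H)$ below $y^*$ and $\tilde f:=0$ from $y^*$ on. Then $\tilde f$ is a survival function that has no rate, and $\tilde g\sim g\sim M(s)f$.
\end{lemma}

\begin{proof}
Almost everywhere on $(y_0,y^*)$ we have $\tilde f'\le-sf\{1-\varepsilon(2+|\tau|)\}<0$, so $\tilde f$ is a survival function.

Write $s_n=s(y_n)$ and pass to a subsequence along which $\tau H(y_n)\to\theta$ modulo $2\pi$. Since $H(y_n+u/s_n)-H(y_n)\to u$, condition (d) gives
$$
\frac{\tilde f(y_n+u/s_n)}{\tilde f(y_n)}\to e^{-u}\,\frac{1+\varepsilon\cos(\theta+\tau u)}{1+\varepsilon\cos\theta}.
$$
If $\tilde f$ had a rate $\tilde s$, then $\tilde s(y_n)/s_n\to c\in[0,\infty]$ along a further subsequence, and the limit above would equal $e^{-cu}$ for all $u>0$. This is impossible, because its second factor is positive, periodic and not constant.

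Condition (a) gives $g\sim M(s)f$. It also implies that $H(y+t)-H(y)-st\to0$ in $P_s$-probability. Using (a), and then this fact and (b), we obtain
\begin{align*}
\frac{\tilde g(y)-g(y)}{\varepsilon M(s)f(y)}
&=\Re\int\chi(y+t)e^{-i\tau H(y+t)}P_s(dt)+o(1)\\
&=\Re\big\{\chi(y)e^{-i\tau H(y)}M_s(1+i\tau)\big\}+o(1),
\end{align*}
where the integrand is read as zero if $y+t\ge y^*$. By (c), the right side tends to zero.
\end{proof}

\begin{proposition}\label{prop:counter}
Let $S$ be a multiplier with $m(\tau)=0$ for some $\tau$.
\begin{itemize}
\item[(i)] There are $R\in\MDA(\Lambda)$ and $\tilde R\notin\MDA(\Lambda)$ such that $RS$ and $\tilde RS$ are tail equivalent and lie in $\MDA(\Lambda)$.
\item[(ii)] If $S$ is dominated, such an $\tilde R$ exists for every $R\in\MDA(\Lambda)$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $m(0)=1$, we have $\tau\ne0$. Choose a strictly increasing sequence $\sigma_n\to\infty$ with $\sigma_1>3$ and $M_{\sigma_n}(1+i\tau)\to0$.

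For (i) nothing is known about $S$, and we compensate by letting the rate grow very slowly. Let $\kappa:[0,\infty)\to[0,1]$ be a sum of tent functions of height one, centered at the $\sigma_n$, with disjoint supports in $(2,\infty)$. By continuity, the tents can be taken so narrow that
$$
\kappa(\sigma)M_\sigma(1+i\tau)\to0,\qquad\sigma\to\infty .
$$
For each integer $j\ge2$, let $B_j\ge1$ be a Lipschitz constant for both $\kappa$ and $\log M$ on $[j-1,j+2]$. Choose $A_j\ge1$ such that $P_\sigma(|t|>A_j)\le1/j$ for all $\sigma\in[j,j+1]$. This is possible because $e^{-\sigma t}\le e^{-jt}+e^{-(j+1)t}$ for such $\sigma$.

Divide $[0,\infty)$ into consecutive intervals $I_0,I_1,\dots$, so long that $I_{j-1}$, $I_j$ and $I_{j+1}$ all have length at least $jA_j^2B_j$, for every $j\ge2$. Let $s$ vanish on $(-\infty,0]$ and increase linearly from $j$ to $j+1$ on $I_j$. Put
$$
H(y):=\int_0^ys(v)\,dv,\qquad f:=e^{-H},\qquad\chi:=\kappa\circ s .
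$$
If $y\in I_j$, $j\ge2$, and $|t|\le A_j$, then $|s(y+t)-s(y)|\le1/(jA_jB_j)$. Hence each of
\begin{equation}\label{eq:slow}
|H(y+t)-H(y)-s(y)t|,\qquad|\chi(y+t)-\chi(y)|,\qquad\Big|\log\frac{M(s(y+t))}{M(s(y))}\Big|
\end{equation}
is at most $1/j$. Taking $t=u/s(y)$ in the first bound shows that $s$ is a rate of $f$.

We check the hypotheses of Lemma \ref{lem:pert}, with $s(y_0)=2$. On $(y_0,\infty)$ we have $|\chi'|\le1\le s$. Convexity of $H$ gives $e^{st}f(y+t)/f(y)\le1$ for all real $t$. By \eqref{eq:slow} and the choice of $A_j$, the integrals in (a) and (b) are therefore at most $2/j$ for $y\in I_j$. Condition (c) holds by the choice of $\kappa$, and (d) follows from \eqref{eq:slow} if $s(y_n)=\sigma_n$. The lemma thus gives $\tilde f$ without a rate such that $\tilde g\sim g\sim M(s)f$. By the third bound in \eqref{eq:slow}, $s$ is a rate of $g$, and hence of $\tilde g$. Lemma \ref{lem:rate}(i) completes the proof of (i).

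For (ii), Lemma \ref{lem:abel} shows that $RS\in\MDA(\Lambda)$, and that replacing $R$ by a tail equivalent variable changes $g$ only by a factor tending to one. So we may take $f=e^{-H}$ as in Lemma \ref{lem:rate}(ii), with $s=H'$ continuous and positive on $(y_0,y^*)$. As $s\to\infty$, there are $y_n\to y^*$ with $s(y_n)=\sigma_n$ for all large $n$.

By Lemma \ref{lem:rate}(ii), $s/\sigma_n\to1$ uniformly on $\{|H-H(y_n)|\le L\}$ for each fixed $L$. The same is then true on $J_n:=\{|H-H(y_n)|\le L_n\}$ for some $L_n\to\infty$ with $1\le L_n\le H(y_n)/2$. After passing to a subsequence, the $J_n$ are disjoint subintervals of $(y_0,y^*)$. Define
$$
\chi:=1-|H-H(y_n)|/L_n\quad\text{on }J_n,\qquad\chi:=0\quad\text{elsewhere}.
$$
Then $|\chi'|\le s$ and (d) holds. Condition (a) is \eqref{eq:abel} with $u=0$. Under $P_s$, the variable $st$ has law $e^{-t}\nu_s(dt)$, and these laws are tight by Lemma \ref{lem:comp}(i). By (a), $H(y+t)-H(y)$ is tight as well. This gives (b), because $\chi$, viewed as a function of $H$, has a slope that tends to zero. Finally, for $y\in J_n$ and $\lambda=s(y)/\sigma_n$,
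$$
M_{s(y)}(1+i\tau)=M_{\sigma_n}(\lambda(1+i\tau))/M_{\sigma_n}(\lambda).
$$
This tends to zero uniformly on $J_n$ by Lemma \ref{lem:comp}(ii), which is (c). Now apply Lemma \ref{lem:pert}.
\end{proof}

All the ingredients of the characterization are now available.

\begin{theorem}[Main result]\label{thm:main}
For a multiplier $S$, the following are equivalent:
\begin{itemize}
\item[(i)] For every $R$, $RS\in\MDA(\Lambda)$ implies $R\in\MDA(\Lambda)$.
\item[(ii)] Whenever $RS$ and $\tilde RS$ are tail equivalent and lie in $\MDA(\Lambda)$, the variables $R$ and $\tilde R$ are tail equivalent.
\item[(iii)] $m(\tau)>0$ for all $\tau\in\R$.
\item[(iv)] $S$ is dominated, and $M$ has only finitely many zeros in each sector $|\arg z|\le\theta$, $\theta<\pi/2$.
\end{itemize}
Suppose these conditions hold and $S$ is scaled to have right endpoint one. Then $R\in\MDA(\Lambda)$ if and only if $RS\in\MDA(\Lambda)$. In that case the two variables have the same auxiliary functions $a$, and at their common right endpoint
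$$
\P[RS>x]\sim M\big(x/a(x)\big)\,\P[R>x].
$$
\end{theorem}

\begin{proof}
The equivalence of (iii) and (iv) is Proposition \ref{prop:zeros}. Under (iii), Proposition \ref{prop:taub} and Lemma \ref{lem:abel} show that $f$ and $g$ have the same rates and that $g\sim M(s)f$. By Lemma \ref{lem:rate}(i), this gives (i) and the last assertions. It also gives (ii), since $g\sim\tilde g$ have a common rate $s$, so that $f\sim g/M(s)\sim\tilde f$. If (iii) fails, the pair in Proposition \ref{prop:counter}(i) violates both (i) and (ii).
\end{proof}

For a dominated multiplier, Proposition \ref{prop:counter}(ii) makes this an all-or-nothing statement. Either the tail of $RS$ determines that of $R$ for every $R\in\MDA(\Lambda)$, or it does so for none. In the second case it does not help to know that the observed tail is, say, of exponential or Gaussian type.

\section{Regular variation at a finite endpoint}

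In the Weibull domain, Theorem \ref{thm:kar} and the identity $\E[(RS)^s]=\E[R^s]M(s)$ show that if two of $R$, $S$ and $RS$ have regularly varying tails at their endpoints, then so does the third. The real question is which irregular multipliers can be compensated by an irregular $R$. Decomposition problems of this kind, for other classes defined by regular variation, were studied by Shimura \cite{Sh}.

We construct the compensating factor by an approximate Laplace inversion. Its positivity comes from a concentration effect like the one behind the Post--Widder formula.

\begin{lemma}\label{lem:factor}
Suppose $m(\tau)\ge c(1+\tau^2)^{-k/2}$ for some $c,k>0$ and all $\tau$. Then $S$ is dominated, and for every sufficiently large $\beta$ there is an $R$ with right endpoint one such that $s^\beta\E[(RS)^s]$ has a finite positive limit as $s\to\infty$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:dom} shows that $S$ is dominated, and $c\le m(0)=1$. We would like to invert the transform $z^{-\beta}/M(z)$. As $M$ may have zeros, we use a regularized reciprocal. For $s\ge1$ and $\beta>k+p+1$, put
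$$
q_s(\tau):=\frac{\overline{M_s(1+i\tau)}}{\max\{|M_s(1+i\tau)|,\;c(1+\tau^2)^{-k/2}\}^2},\qquad
J(s):=\int_\R\frac{e^{i\beta\tau}}{(1+i\tau)^{\beta}}\,q_s(\tau)\,d\tau .
$$
We have $|q_s(\tau)|\le c^{-1}(1+\tau^2)^{k/2}$ and $q_s(-\tau)=\overline{q_s(\tau)}$. So $J$ is real, bounded and continuous.

We first show that $J>0$ if $\beta$ is large. Substituting $\tau=v/\sqrt\beta$ gives
$$
\sqrt\beta\,J(s)=\int_\R e^{i\sqrt\beta v}\big(1+iv/\sqrt\beta\big)^{-\beta}q_s\big(v/\sqrt\beta\big)\,dv .
$$
By Lemma \ref{lem:comp}(ii), $q_s(\tau)\to1$ as $\tau\to0$, uniformly in $s$. For each $v$, the integrand therefore tends to $e^{-v^2/2}$ as $\beta\to\infty$, uniformly in $s$. For $\beta\ge\max(2k,4)$, its modulus is at most $c^{-1}(1+v^2/\beta)^{-\beta/4}\le c^{-1}(1+v^2/4)^{-1}$. Thus $\sqrt\beta J(s)\to\sqrt{2\pi}$ uniformly in $s\ge1$.

Fix any $\beta>k+p+1$ for which $J>0$ on $[1,\infty)$. Writing $\lambda=\beta/t$, define
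$$
r(t):=\lambda^{1-\beta}J(\lambda)/M(\lambda),\qquad0<t\le\beta .
$$
This function is positive, and $r(t)\le Ct^{\beta-1-p}$ by \eqref{eq:dom}. Let $-\log R$ have a density proportional to $r$. Then $R$ has right endpoint one, and $s^\beta\E[(RS)^s]$ is a constant multiple of
\begin{equation}\label{eq:D}
D(s):=s^\beta M(s)\int_0^\beta e^{-st}r(t)\,dt=\int_0^{\beta s}e^{-t}\,\frac{\lambda^{1-\beta}J(s\lambda)}{M_s(\lambda)}\,dt .
\end{equation}
By Lemma \ref{lem:comp}(ii), the last integrand is at most $Ce^{-t}(t^{\beta-1}+t^{\beta-1-p})$.

Let $s_n\to\infty$ with $M_{s_n}\to\varphi$. By \eqref{eq:lower}, $w(z):=z^{-\beta}/\varphi(z)$ is analytic in $\{\Re z>0\}$, and $w(z)=O(|z|^{k+p-\beta})$ in each half-plane $\{\Re z\ge x_0\}$, $x_0>0$. Also by \eqref{eq:lower}, the regularization disappears in the limit, so that $q_{s_n\lambda}(\tau)\to\varphi(\lambda)/\varphi(\lambda(1+i\tau))$. Dominated convergence gives
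$$
\frac{\lambda^{1-\beta}J(s_n\lambda)}{M_{s_n}(\lambda)}\to\lambda\int_\R e^{i\beta\tau}w(\lambda(1+i\tau))\,d\tau=\frac{e^{-\beta}}{i}\int_{\Re z=\lambda}e^{tz}w(z)\,dz .
$$
Since $k+p-\beta<-1$, the line of integration may be moved to $\Re z=1/2$. We apply dominated convergence in \eqref{eq:D} and Fubini's theorem, and then close the contour to the right. This yields
$$
D(s_n)\to\frac{e^{-\beta}}{i}\int_{\Re z=1/2}\frac{w(z)}{1-z}\,dz=2\pi e^{-\beta}w(1)=2\pi e^{-\beta}.
$$
The limit does not depend on $\varphi$. By Lemma \ref{lem:comp}(iii), $D(s)\to2\pi e^{-\beta}$ as $s\to\infty$.
\end{proof}

\begin{theorem}\label{thm:weibull}
For a multiplier $S$, the following are equivalent:
\begin{itemize}
\item[(i)] $RS\in\MDA(\Psi_\beta)$ for some $R$ and some $\beta>0$.
\item[(ii)] $S$ is bounded, and for every sufficiently large $\beta$ there is an $R$ such that $\P[RS>1-u]\sim c_0u^\beta$ as $u\downarrow0$, for some $c_0>0$.
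\item[(iii)] There are $c,k>0$ such that $m(\tau)\ge c(1+\tau^2)^{-k/2}$ for all $\tau\in\R$.
\end{itemize}
If $S\in\cE_\gamma$, then $m(\tau)=(1+\tau^2)^{-\gamma/2}$, and $RS\in\cE_\beta$ if and only if $\beta\ge\gamma$ and $R\in\cE_{\beta-\gamma}$. If $S$ is in no class $\cE_\gamma$ and $RS$ is in a Weibull domain, then $R$ is in no class $\cE_\alpha$.
\end{theorem}

\begin{proof}
Under (i), both $R$ and $S$ are bounded, and we scale them to have right endpoint one. Since $|\E[R^{s+i\tau s}]|\le\E[R^s]$, Theorem \ref{thm:kar} gives
$$
|M_s(1+i\tau)|\ge\frac{|\E[(RS)^{s+i\tau s}]|}{\E[(RS)^s]}\to(1+\tau^2)^{-\beta/2},
$$
which is (iii). Lemma \ref{lem:factor} and Theorem \ref{thm:kar} show that (iii) implies (ii), and (ii) clearly implies (i). The remaining statements follow from Theorem \ref{thm:kar} and $\E[(RS)^s]=\E[R^s]M(s)$, where we note that $\E[R^s]$ is non-increasing and so cannot be regularly varying with a positive index.
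\end{proof}

Consider the Weibull converse, which asserts that $R\in\bigcup_{\alpha\ge0}\cE_\alpha$ whenever $RS$ is in a Weibull domain. By the theorem, it fails exactly for the multipliers that satisfy (iii) and lie in no class $\cE_\gamma$. It is vacuously true when (iii) fails. Comparing Theorems \ref{thm:main} and \ref{thm:weibull}, we also see that every factor of a variable in a Weibull domain admits the Gumbel converse.

\section{The three domains together}

We can now say which multipliers behave like the Beta variable in the Williamson $d$-transform.

\begin{corollary}\label{cor:all}
For a multiplier $S$ and $\gamma\ge0$, the following are equivalent:
\begin{itemize}
\item[(i)] For every $R$ and every $\alpha>0$,
\begin{align*}
R\in\MDA(\Phi_\alpha)&\iff RS\in\MDA(\Phi_\alpha),\\
R\in\MDA(\Lambda)&\iff RS\in\MDA(\Lambda),\\
R\in\MDA(\Psi_\alpha)&\iff RS\in\MDA(\Psi_{\alpha+\gamma}).
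\end{align*}
\item[(ii)] $S\in\cE_\gamma$, and $M$ has no zero in $\{\Re z>0\}$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (ii), the three lines follow from Theorems \ref{thm:JMRS}, \ref{thm:main} and \ref{thm:weibull}, since $m(\tau)=(1+\tau^2)^{-\gamma/2}$. Under (i), take $R$ uniform on $(0,1)$. Then $RS\in\MDA(\Psi_{1+\gamma})$, so $S$ is bounded and $M(s)=(s+1)\E[(RS)^s]$ is in $\RV_{-\gamma}$. Hence $S\in\cE_\gamma$, and Theorem \ref{thm:JMRS} excludes zeros of $M$.
\end{proof}

For $S\sim\mathrm{Beta}(1,d-1)$ we have $M(z)=\prod_{j=1}^{d-1}j/(z+j)$ and $\gamma=d-1$. The corollary then reduces to the equivalences between the radial part and the Archimedean generator in \cite{L,LN}.

\chapter{Examples and simplex mixtures}\label{ch:ex}

\section{Three examples}

The condition in Theorem \ref{thm:main} can often be checked without any asymptotic information on the tail of $S$.

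\begin{example}[Monotone densities]
Suppose $S$ has a non-decreasing density on $(0,1)$. Then $T$ has a non-increasing density, so it is distributed as $UV$, where $U$ is uniform on $(0,1)$ and $V>0$ is independent of $U$. For $z=s(1+i\tau)$,
$$
|zM(z)|=\Big|\E\Big[\frac{1-e^{-zV}}{V}\Big]\Big|\ge\E\Big[\frac{1-e^{-sV}}{V}\Big]=sM(s).
$$
A product of $n$ independent multipliers of this kind thus has $m(\tau)\ge(1+\tau^2)^{-n/2}$ and admits the Gumbel converse. The $\mathrm{Beta}(1,d-1)$ law is such a product, with factors $\mathrm{Beta}(j,1)$, $j=1,\dots,d-1$.
\end{example}

\begin{example}[A singular multiplier]\label{ex:cantor}
Let $T$ have the Cantor distribution on $[0,1]$, so that
$$
M(z)=\prod_{j\ge1}\frac{1+e^{-2z/3^j}}2 .
$$
There are no zeros in $\{\Re z>0\}$, and $M(s)\le2M(3s)$. By Theorem \ref{thm:main}(iv), the Gumbel converse holds. Now take $s=3^N/2$ and $\tau=3^n\pi$. In the product for $|M_s(1+i\tau)|$, the factor with $j=N+l$, $1\le l\le n$, equals $\tanh(3^{-l}/2)\le3^{-l}$, and all other factors are at most one. Hence $m(3^n\pi)\le3^{-n(n+1)/2}$. By Theorem \ref{thm:weibull}, no product $RS$ lies in a Weibull domain.
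\end{example}

\begin{example}[Absence of zeros is not enough]
Let $T$ be positive stable with $M(z)=e^{-\sqrt z}$. As $M$ has no zeros, the Fr\'echet converse holds for every $\alpha$. But $M(s)/M(2s)$ is unbounded, so the Gumbel converse fails.
\end{example}

\section{Perturbations of the Williamson $d$-transform}

Suppose the uniform law of $\boldsymbol S$ on the simplex is reweighted by the factor $1+\varepsilon\cos(\omega\log(1-w_1))$, where $w_1$ is the first coordinate. The first component of $R\boldsymbol S$ is then $RS$, with $S$ as in the next result. For this family our criteria can be evaluated exactly.

\begin{proposition}\label{prop:family}
Let $d\ge2$, $0<\varepsilon\le1$ and $\omega>0$. Let $S$ have a density on $(0,1)$ proportional to $(1-x)^{d-2}\{1+\varepsilon\cos(\omega\log(1-x))\}$, and put
$$
Q:=\varepsilon^2\,\frac{\pi\omega}2\coth\Big(\frac{\pi\omega}2\Big)\prod_{j=1}^{d-2}\Big(1+\frac{\omega^2}{j^2}\Big).
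$$
\begin{itemize}
\item[(i)] If $Q\le1$, then $R\in\MDA(\Lambda)$ if and only if $RS\in\MDA(\Lambda)$. There are $R$ for which $RS$ is in a Weibull domain, and none of these $R$ is in any class $\cE_\alpha$.
\item[(ii)] If $Q>1$, then for every $R\in\MDA(\Lambda)$ there is an $\tilde R\notin\MDA(\Lambda)$ such that $\tilde RS$ and $RS$ are tail equivalent and lie in $\MDA(\Lambda)$. No product $RS$ is in a Weibull domain.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\gamma=d-1$. Up to a constant factor, the density of $T$ is $t^{\gamma-1}\{1+\varepsilon\cos(\omega\log t)\}+O(t^\gamma)$, uniformly on $(0,\infty)$. Hence, for fixed $z$ and $s\to\infty$,
$$
M(sz)=C(sz)^{-\gamma}\{1+b\cos(\omega\log(sz)-\theta_0)\}+O(s^{-\gamma-1}),
$$
where $b=\varepsilon|\Gamma(\gamma+i\omega)|/\Gamma(\gamma)\in(0,1)$ and $\theta_0=\arg\Gamma(\gamma+i\omega)$. So $S$ is dominated, $M$ is not regularly varying, and $m(\tau)$ lies between two positive constant multiples of $(1+\tau^2)^{-\gamma/2}\eta(\tau)$, where
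$$
\eta(\tau):=\min_{\theta\in\R}|1+b\cos(\theta+i\omega\arctan\tau)| .
$$
The formula $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh(\pi\omega)$ shows that $Q=b^2\cosh^2(\pi\omega/2)$.

If $Q>1$, then $b\cosh(\omega\arctan\tau)=1$ for some $\tau$, and $\theta=\pi$ gives $\eta(\tau)=0$. Proposition \ref{prop:counter}(ii) and Theorem \ref{thm:weibull} yield (ii). If $Q\le1$, then
$$
\eta(\tau)\ge1-b\cosh(\omega\arctan\tau)\ge b\{\cosh(\pi\omega/2)-\cosh(\omega\arctan\tau)\}\ge\frac{c}{1+|\tau|}
$$
for some $c>0$. Theorems \ref{thm:main} and \ref{thm:weibull} yield (i).
\end{proof}

For each $\varepsilon\in(0,1)$, both cases occur as $\omega$ varies, since $Q\to\varepsilon^2$ as $\omega\downarrow0$ and $Q\to\infty$ as $\omega\to\infty$. Either of the Gumbel and Weibull converses for Archimedean generators can therefore be lost under an arbitrarily small relative change of the angular density.

We have met four conditions on a multiplier: membership of some class $\cE_\gamma$, a polynomial lower bound for $m$, positivity of $m$, and domination. Each implies the next. Proposition \ref{prop:family}(i), Example \ref{ex:cantor} and Proposition \ref{prop:family}(ii), in this order, show that none of the three implications can be reversed.

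\end{document}
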